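# The Bit Complexity of Distributed Experts Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed experts problem, a coordinator follows one of $n$ experts on each of $T$ days, and the loss of an expert is a sum of terms held by $s$ servers. Existing protocols use $\tilde O((n+s)T)$ bits to match the regret of a centralized learner, and the existing lower bound assumes that the servers have little memory. We determine the number of bits needed when memory is unrestricted and the adversary adapts to the coordinator's past choices. For every constant $s\ge2$, average regret $R$ costs
$$\tilde\Theta\Big(\min\big\{\,n/R^2,\ \ n+\sqrt{nT}+(T/R^2)^{1/3}\big\}\Big)$$
bits. In particular, for $T\ge n$ the centralized regret costs $\tilde\Theta(\sqrt{nT}+T^{2/3})$ bits. Our protocol, Mimic, reproduces the joint law of all the choices of a full-information learner while contacting the servers only rarely. Our lower bound uses an adversary that subtracts from the losses whatever the coordinator's choices have revealed about them.

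## I. Introduction

Prediction with expert advice is a basic model of sequential decision making [1]. Each day a learner follows one of $n$ experts and then sees the losses of all of them. Its regret is its total loss minus that of the best expert. Exponential weights has regret $O(\sqrt{T\log n})$ over $T$ days, even against an *adaptive* adversary, which picks the losses after seeing the learner's earlier choices.

When the experts are models evaluated on data held by several servers, no single party sees the losses. Jia et al. [2] formalized this as the distributed experts problem. They obtain average regret $R$ with $\tilde O(n/R^2+Ts)$ bits. They also prove that $\Omega(n/R^2)$ bits are necessary, provided each server's memory is $O(n/(sTR^2)+1)$. Their bound says nothing about servers that keep their data. This leads to our question: *with no limit on memory, how many bits does it take to learn against an adaptive adversary?*

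Adaptivity matters whenever the deployed model influences future data. It also rules out the usual way of saving communication, which is to keep one random expert for many days. An adaptive adversary sees that expert and gives it a large loss.

We answer the question up to logarithmic factors, for all $n,T,R$ and any constant number of servers. For $T\ge n$ the answer has three regimes.

| Average regret | Bits, up to logarithmic factors |
|---|---|
| $R\ge (n/T)^{1/4}$ | $n/R^2$ |
| $(n^3T)^{-1/4}\le R\le (n/T)^{1/4}$ | $\sqrt{nT}$ |
| $R\le (n^3T)^{-1/4}$ | $(T/R^2)^{1/3}$ |

In the middle regime, lowering the regret costs no additional communication. If $n\ge T^{1/3}$, this regime extends all the way to the centralized regret, and the cost drops from the known $nT$ to its square root. At the centralized regret we also find the dependence on $s$: it is linear, up to about $(nT)^{1/4}$ servers.

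**Related Work.**

*Distributed experts.* The closest works are [2] and Woodruff and Zhou [3]. The latter treat $\ell_p$ aggregation and, under a different normalization, use $\tilde O((n+s)/R^2)$ bits for sums. The protocols of [2] tolerate a *strong* adversary, which sees the coordinator's sampling distribution. We show that $\Omega(n/R^2)$ bits are needed against that adversary whatever the memory, so the two adversaries are polynomially separated.

Kanade, Liu and Radunović [4] study the case where one site sees each loss vector, and count a vector of $n$ numbers as one message. They obtain sublinear communication against oblivious adversaries, using gains within blocks of days to offset losses across blocks. They leave adaptive adversaries open. Their adaptive adversary may also watch the traffic, which ours does not.

*Limited feedback, switching and memory.* Label-efficient prediction [5] reads all losses on $\tilde O(1/R^2)$ random days, and supplies our upper bound in the first regime. Lazy algorithms [6] preserve the law of each single choice, which is enough only for oblivious adversaries. Oblivious and adaptive adversaries are also separated in the memory-bounded setting [7].

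*Techniques.* Rejection sampling with shared randomness is a standard way to communicate a sample [8]. Sampling one term of a telescoping sum is standard in unbiased simulation [9]. Coding relative to a running estimate, and bounding the resulting bits through the regret analysis, was done for stochastic bandits in [10]. Our search routine combines random sign sums [11] with a tree search [12], and our learner is potential-based [1]. The lower bound uses the information bound on selection bias of [13], and is related to entropy arguments in repeated games [14].

**Paper Organization.** Section II gives the model. Section III explains the sampling idea with one server. Section IV describes Mimic, and Section V states the results. The remaining proofs are in the appendices.

## II. Model and Notation

**Experts Framework.** On day $t=1,\dots,T$ the coordinator plays an expert $I_t\in[n]$. Simultaneously, the adversary picks nonnegative local loss vectors $\ell_t^1,\dots,\ell_t^s$ whose sum $\ell_t$ lies in $[0,1]^n$. Server $j$ then receives $\ell_t^j$. The regret is
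$$\mathrm{Reg}=\sum_t\ell_t(I_t)-\min_i\sum_t\ell_t(i).$$
The adversary knows the protocol and sees $I_1,\dots,I_{t-1}$. It may be randomized and is computationally unbounded. It does not see the messages or the protocol's random coins.

**System Setup.** We use the message-passing model of [2], with shared randomness as in [3]. At the start of each day the coordinator may *poll* servers, that is, open private two-way conversations with them. A server speaks only when polled. Messages are self-delimiting, and a poll costs at least one bit. Memory and computation are unrestricted.

**Performance Metric.** Let $B^*=B^*(n,s,T,R)$ be the infimum of the $B$ for which some protocol, against every adversary, has $\mathbb E[\mathrm{Reg}]\le RT$ and exchanges at most $B$ bits in expectation. Both directions of communication count.

**Linear Queries.** Let $\lambda=\lceil c_0\ln(nsT)\rceil$, where $c_0$ is a large absolute constant. In the upper bounds, the servers first round their losses down to multiples of $1/(sT)$. This changes the regret by at most $1$.

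A *query* is an affine function of the past values $\ell_t(i)$, with complex coefficients that are known to all parties and polynomially bounded in $nsT$. Each server sends its share, and the coordinator returns the total to every server. With $O(s\lambda)$ bits, everyone learns the answer to within $2^{-\lambda}$. The answer is exact if the coefficients are integers.

*Notation.* The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nsT)$. We write $t\wedge\tau=\min\{t,\tau\}$, and $\mathsf I$ for mutual information in nats. We set
$$\Lambda=\ln\big(n(1+\ln(1+T))\big).$$

## III. A Case Where One Poll per Block Is Enough

Consider one server and a block of days numbered $1,\dots,m$. The server can compute the distribution $p_t$ that some full-information learner would use on day $t$. The coordinator knows only a fixed approximation $q$, with full support.

Fix the adversary's coins, so that $p_t$ is a function of the earlier plays $i_1,\dots,i_{t-1}$. Let $Q=q^{\otimes m}$ and $p_0=q$. For a path $(i_1,\dots,i_m)$, define
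$$M_\tau=\prod_{t=1}^m\frac{p_{t\wedge\tau}(i_t)}{q(i_t)},\qquad \tau=0,\dots,m. \tag{1}$$
This is the density, relative to $Q$, of a learner that stops updating on day $\tau$. Thus $M_0=1$, and $M_m$ is the density we want. Set
$$\pi_1=\frac{m+1}{2m},\qquad \pi_2=\dots=\pi_m=\frac1{2m},\qquad A_\tau=1+\frac{M_\tau-M_{\tau-1}}{\pi_\tau}. \tag{2}$$

**Lemma 1.** *We have $\mathbb E_Q[A_\tau\mid i_1,\dots,i_{\tau-1}]=1$ and $\sum_{\tau=1}^m\pi_\tau A_\tau=M_m$.*

*Proof.* The first $\tau-1$ plays determine $p_\tau$ and $p_{\tau-1}$. So $M_\tau$ and $M_{\tau-1}$ both have conditional mean $\prod_{t<\tau}p_t(i_t)/q(i_t)$. The second identity telescopes. ∎

Suppose for now that $0\le A_\tau\le2$. The coordinator secretly draws $\tau\sim\pi$ and plays independent samples from $q$ before day $\tau$. On day $\tau$ it polls the server, which can already evaluate $A_\tau$ on every continuation.

They draw candidate continuations $(i_\tau,\dots,i_m)$ from $q$ using shared randomness, and the server accepts each with probability $A_\tau/2$. This takes two trials on average. By Lemma 1, the whole block has exactly the law it would have under the full-information learner, including that learner's daily reactions to the adversary.

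Three observations guide the general protocol.

- If $p_t/q=1\pm\delta$, then $M_1-1$ is typically of order $\delta\sqrt m$. So $q$ must be kept accurate to about $m^{-1/2}$.
- If $p_t/p_{t-1}=1\pm\eta$, then $M_\tau-M_{\tau-1}$ is typically of order $\eta\sqrt m$ for $\tau\ge2$. So $m$ can be about $\eta^{-2/3}$.
- With several servers, nobody knows $p_t$, and $A_\tau$ must be estimated from a few queries.

## IV. Mimic: A Protocol for Adaptive Adversaries

Mimic splits time into blocks of $m$ days, the last possibly shorter. Its parameters are
$$\eta=\frac{2\Lambda}{RT},\qquad L=\lfloor\log_2T\rfloor+1,\qquad \delta=\frac1{24\lambda\sqrt m},\qquad\gamma=\frac{\delta}{12L},$$
where the integer $m\ge1$ satisfies
$$400\,\lambda\,\eta\, m^{3/2}\le1. \tag{3}$$

### A. The Reference Learner

The weights of an ordinary learner can oscillate, which makes them expensive to track. The learner we imitate adds a momentum term at every time scale. It then profits from oscillation, and its potential bounds the total movement of its weights.

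Define
$$\Delta_t(i)=\eta\big(\ell_t(I_t)-\ell_t(i)\big)-8\eta^2,\qquad u_t(i)=\sum_{r\le t}\Delta_r(i),$$
and the twice continuously differentiable function
$$\phi(u)=\begin{cases}e^u,&u\ge0,\\ 1-\ln(1-u),&u<0.\end{cases}$$

**Windows.** For each block $k$, let $2^\nu$ be the largest power of two dividing $k$. The *window* $W_k$ consists of blocks $k-2^\nu+1,\dots,k$. Each block lies in at most $L$ windows. Blocks $1,\dots,k$ form a disjoint union of at most $L$ windows. A window is *open* if it contains the current block.

**Refreshes.** Between blocks some experts are *refreshed*: their current value $u_t(i)$ is made known to everyone, using one exact query. All experts count as refreshed at time $0$. Let $\hat u(i)$ be the value at the last refresh of $i$, and put
$$w(i)=\phi'(\hat u(i)),\qquad g(i)=\min\{1,w(i)\},\qquad q(i)=\frac{w(i)}{\sum_{i'}w(i')}.$$
These quantities are known to all parties and are constant within a block.

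**Weights.** Let $x(i)$ be $g(i)$ times the sum of $\Delta_r(i)$ over the days completed since the last refresh of $i$. Let $v_k(i)$ be the same quantity with the sum restricted to days in $W_k$. The reference learner plays from the distribution
$$p(i)=q(i)\,\frac{1+z(i)}{1+\bar z},\qquad z(i)=2x(i)+\frac{2g(i)}{L\,w(i)}\sum_{W_k\text{ open}}v_k(i), \tag{4}$$
where $\bar z=\sum_iq(i)z(i)$. Given the past plays, $z(i)$ and $v_k(i)$ are affine in the losses, so linear combinations of them can be queried.

Let $v_k^*$ be the value of $v_k$ at the end of block $k$, before any refresh. The refresh after block $k$ is *valid* if it includes every $i$ with $|v_k^*(i)|\ge\gamma$.

### B. Mimic Components

**Finding the experts to refresh.** Place the experts at the leaves of a balanced binary tree. To test a node with leaf set $V$, query $\lambda$ sums $\sum_{i\in V}\pm v_k^*(i)$ with independent uniform signs. The node *passes* if some answer has magnitude at least $3\gamma/4$. We test the root, and then the children of every passing node. The passing leaves are refreshed.

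**Estimating a product with one query.** Let $\omega=2e^{\sqrt{-1}\,\psi}$, where $\psi$ has density $(1+\cos\psi)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\omega=1$ and $\mathbb E\omega^j=0$ for all $j\ge2$. Let $\zeta$ be a standard exponential variable. For $y>-1$,
$$\mathbb Ee^{y\omega}=1+y,\qquad \mathbb Ee^{-y\zeta}=\frac1{1+y}. \tag{5}$$
Write $z_t$ for the vector $z$ used on day $t$ of the block, and put $z_0=0$. With independent copies $\omega_t,\zeta_t$, define
$$S_\tau=\sum_{t=1}^m\big(\omega_t\,z_{t\wedge\tau}(i_t)-\zeta_t\,\bar z_{t\wedge\tau}\big),\qquad \hat A_\tau=1+\frac{\mathrm{Re}\,(e^{S_\tau}-e^{S_{\tau-1}})}{\pi_\tau}. \tag{6}$$
By (1), (4) and (5), for every fixed path $e^{S_\tau}$ has mean $M_\tau$. Hence $\hat A_\tau$ has mean $A_\tau$. Each $S_\tau$ is a single query.

> **Algorithm 1: Mimic in block $k$.** All random draws use the shared randomness.
>
> 1. Draw $\tau\sim\pi$. On days $1,\dots,\tau-1$, play independent samples from $q$.
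> 2. At the start of day $\tau$, run up to $\lambda$ trials, stopping at the first acceptance.
>    - Draw $i_\tau,\dots,i_m$ independently from $q$, and draw fresh $(\omega_t,\zeta_t)_{t\le m}$.
>    - If some $\zeta_t>\lambda$, set $\tilde A=0$. Otherwise query $S_\tau$ and $S_{\tau-1}$, evaluate (6) on the answers, and clip the result to $[0,2]$ to get $\tilde A$.
>    - Accept with probability $\tilde A/2$.
> 3. On the remaining days, play the continuation drawn in the last trial.
> 4. After the block, search $v_k^*$ and refresh the experts found.

The servers only store their losses and answer queries. They can reconstruct all plays from the shared randomness and the returned answers.

## V. Main Results

**Assumption 1.** Throughout, $n\ge2$ and $10\sqrt{\Lambda/T}\le R\le1/10$.

For $n\ge\ln T$, the lower end of this range is the centralized rate $\sqrt{(\log n)/T}$ up to a constant. The assumption gives $\eta\le R/50$, and so $|\Delta_t(i)|\le4\eta/3$.

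The first proposition shows that the reference learner has low regret and slowly moving weights. It is proved in App. A.

**Proposition 1.** *Suppose all refreshes are valid.*

1. *For any sequence of plays, $|z(i)|\le\delta$ at all times. Within a block, $z(i)$ changes by at most $6\eta$ per day.*
2. *If each play is drawn from (4), then against every adversary*
$$\mathbb E[\mathrm{Reg}]\le\frac\Lambda\eta+8\eta T,\qquad \mathbb E\sum_k\|v_k^*\|_2^2\le Ln\ln(1+T).$$

The second shows that Mimic behaves like the reference learner. It is proved in App. B.

**Proposition 2.** *Condition on the adversary's coins and on everything before a block, and suppose all refreshes so far were valid. The joint law of Mimic's plays in the block is within total variation distance $(nsT)^{-3}$ of the reference learner's.*

Together they give the upper bound, proved in App. C.

**Theorem 1.** *For every $s\ge1$,*
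$$B^*=\tilde O\Big(s\big(n+\sqrt{nT}+(T/R^2)^{1/3}\big)\Big).$$

### A. Lower Bound

Each term of Theorem 1 has a counterpart below. The proof is in App. D.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold.*

1. *If $T\ge25n$ and $R\le c/(s\log_2(2s))$, then*
$$B^*=\Omega\Big(\min\Big\{s\sqrt{nT},\ \frac{n}{sR^2\log^2(2s)}\Big\}\Big).$$
2. *If $R\le cT^{-1/4}$, then $B^*=\Omega\big(s\,(T/R^2)^{1/3}\big)$.*
3. *If $s\ge2$, then $B^*=\Omega(n)$.*

**Remark 1.** In the strong model of [2], the coordinator announces a distribution to the adversary each day and then samples from it with fresh coins. There our argument gives $\Omega(n/R^2)$ bits for all $R\le1/80$, even for one server with unlimited memory (App. D). So it is essential that Mimic keeps its current state hidden.

### B. The Resulting Trade-offs

The following corollaries are proved in App. E.

**Corollary 1.** *For every constant $s\ge2$,*
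$$B^*=\tilde\Theta\Big(\min\big\{n/R^2,\ n+\sqrt{nT}+(T/R^2)^{1/3}\big\}\Big).$$

**Corollary 2.** *Let $R=10\sqrt{\Lambda/T}$, $T\ge25n$ and $1\le s\le(nT)^{1/4}/\ln^2T$. Then*
$$B^*=\tilde\Theta\big(s(\sqrt{nT}+T^{2/3})\big).$$

## VI. Conclusion and Future Work

We have determined, up to logarithmic factors, the communication needed by a constant number of servers to learn against an adaptive adversary. Three questions remain.

1. What is the dependence on $s$ in general? Our bounds can differ by a power of $s$ outside Corollary 2.
2. Can the same trade-off be achieved without shared randomness?
3. What are the right logarithmic factors? Ours are large, and we have not optimized them.

## Appendix A. Proof of Proposition 1

**Part 1.** Consider $x(i)$ just after the refresh that follows block $k$. Split blocks $1,\dots,k$ into at most $L$ windows. A window that ended no later than the last refresh of $i$ contributes nothing to $x(i)$. A window $W_{k'}$ that ended later contributes exactly $v_{k'}^*(i)$. This has magnitude below $\gamma$, because $i$ was not refreshed at that point. Hence $|x(i)|\le L\gamma=\delta/12$ at the start of each block.

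Within a block, $x(i)$ moves by at most $4\eta m/3\le\delta/12$, by (3). So $|x(i)|\le\delta/6$ always. For an open window, $v_k(i)$ is a difference of two values of $x(i)$, so $|v_k(i)|\le\delta/3$.

Since $g\le w$ and at most $L$ windows are open, (4) gives $|z(i)|\le\delta/3+2\delta/3=\delta$. The daily change of $z(i)$ is at most $4|\Delta_t(i)|\le6\eta$.

**Part 2.** We drop the index $i$ where it is clear. Define the potential
$$G(i)=\phi(\hat u)+\frac wg\,(x+x^2)+\frac1L\sum_{W_k\text{ open}}v_k^2 .$$
Initially $\sum_iG(i)=n$.

*Change during a day.* Both $x$ and each open $v_k$ increase by $g\Delta_t$. Using $g\le\min\{1,w\}$ and $1+z\ge1/2$, the change in $G(i)$ is at most
$$w(1+z)\Delta_t+2w\Delta_t^2\ \le\ w(1+z)\big(\Delta_t+4\Delta_t^2\big)\ \le\ \eta\,w(1+z)\big(\ell_t(I_t)-\ell_t(i)\big).$$
The last step uses $4\Delta_t^2\le8\eta^2$. Given the past and $\ell_t$, the play $I_t$ has law proportional to $w(1+z)$. So the right side, summed over $i$, has conditional mean zero.

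*Change between blocks.* The current value of $u$ is $\hat u+x/g$. We claim that
$$\phi(u)\le\phi(\hat u)+\frac wg(x+x^2). \tag{7}$$
Let $D(y)=\max\{1,1-y\}$. Direct differentiation gives $D(\hat u)=1/g$, $\phi''(\hat u)=wg$, and $|(\ln\phi'')'|\le2/D$ away from $0$.

The function $D$ is 1-Lipschitz and $|x|\le1/6$, so $D\ge1/(2g)$ between $\hat u$ and $u$. On that interval, $\ln\phi''$ therefore varies by at most $4|x|\le\ln2$. Thus $\phi''\le2wg$ there, and Taylor's theorem gives (7).

Closing $W_k$ removes $\|v_k^*\|_2^2/L$ from $\sum_iG(i)$. A subsequent refresh replaces $G(i)$ by $\phi(u)$, which is no larger by (7). New windows open with value zero. Altogether,
$$\mathbb E\Big[\sum_i\phi(u_T(i))+\frac1L\sum_k\|v_k^*\|_2^2\Big]\le n. \tag{8}$$

*Conclusion.* Since $u_T(i)\ge-T$, we have $\phi(u_T(i))\ge1-\ln(1+T)$. Substituting in (8) gives the bound on $\mathbb E\sum_k\|v_k^*\|_2^2$.

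We also have $e^{u_T(i)}\le\phi(u_T(i))+\ln(1+T)$. By Jensen's inequality and (8),
$$\eta\,\mathbb E[\mathrm{Reg}]-8\eta^2T=\mathbb E\max_iu_T(i)\le\ln\mathbb E\sum_ie^{u_T(i)}\le\Lambda.\qquad∎$$

## Appendix B. Proof of Proposition 2

We treat a block of length $m$. For a shorter block, use its length in (2) and (6), and all the bounds below still hold. By the proof of Proposition 1(1), the bounds on $z$ hold along every path through the block.

Fix $\tau$. The first $\tau-1$ plays, together with the candidate of a single trial, have law $Q$.

**Step 1: concentration.** Let $y_t\in[-b,b]^n$ be determined by $i_1,\dots,i_{t-1}$, and let $\bar y_t$ be its $q$-average. Consider
$$Y=\sum_{t=1}^m\big(\omega_ty_t(i_t)-\zeta_t\bar y_t\big).$$
Let $X$ be the real or imaginary part of the $t$-th term. Given the earlier variables, $X$ has mean zero, because $\mathbb E\omega_t=\mathbb E\zeta_t=1$ and $i_t\sim q$. Also $|X|\le b(2+\zeta_t)$. For $|\theta|b\le1/4$, its conditional moment generating function satisfies
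$$\mathbb Ee^{\theta X}\le1+\frac{\theta^2b^2}2\,\mathbb E\big[(2+\zeta)^2e^{(2+\zeta)/4}\big]\le e^{15\theta^2b^2}. \tag{9}$$
Apply Markov's inequality with $\theta=\pm1/(4b\sqrt m)$ to the real and imaginary parts of $Y$. This gives
$$\mathbb P\big[|Y|>6b\lambda\sqrt m\big]\le4e^{1-\lambda}. \tag{10}$$

**Step 2: clipping is rare.** Apply (10) to $S_\tau$ and $S_{\tau-1}$ with $b=\delta$. For $\tau\ge2$, apply it also to $S_\tau-S_{\tau-1}$ with $b=6\eta$. Outside an event of probability $O(me^{-\lambda})$, all $\zeta_t\le\lambda$ and
$$|S_\tau|,\ |S_{\tau-1}|\le\tfrac14,\qquad |S_\tau-S_{\tau-1}|\le36\eta\lambda\sqrt m\quad\text{if }\tau\ge2 .$$
On this good event, $|\hat A_\tau-1|\le e^{1/4}|S_\tau-S_{\tau-1}|/\pi_\tau$. For $\tau=1$, this is at most $e^{1/4}/2<1$. For $\tau\ge2$, it is at most $72e^{1/4}\eta\lambda m^{3/2}<1$, by (3). So $\hat A_\tau\in[0,2]$, and only the rounding of the answers separates $\tilde A$ from $\hat A_\tau$. That error is $O(m2^{-\lambda})$.

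To handle the bad event, take $\theta=2$ in (9). This gives $\mathbb E|e^{S_\tau}|^2\le e^{60\delta^2m}\le2$, and likewise for $S_{\tau-1}$. Hence $\mathbb E\hat A_\tau^2=O(m^2)$. By Cauchy–Schwarz,
$$\mathbb E|\tilde A-\hat A_\tau|=O(m^{3/2}e^{-\lambda/2}). \tag{11}$$

**Step 3: rejection sampling.** Let $A'$ be the mean of $\tilde A$ given the path. Fix the first $\tau-1$ plays, and let $\varepsilon$ be the mean of $|A'-A_\tau|$ over the continuation.

By Lemma 1, each trial is accepted with a probability $\alpha$ satisfying $|2\alpha-1|\le\varepsilon$. All trials fail with probability $f=(1-\alpha)^\lambda$. Considering $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately gives $f\le(3/4)^\lambda+2\varepsilon$.

On the event of acceptance, the continuation has a density proportional to $A'$, of total mass $1-f$. Since $A'$ has total mass $2\alpha$, their $L^1$ distance is $|1-f-2\alpha|\le f+\varepsilon$. Adding the failure event, the law of the played continuation is within $L^1$ distance
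$$2\varepsilon+2f\le6\varepsilon+2(3/4)^\lambda$$
of the signed measure with density $A_\tau$.

Now average over the first $\tau-1$ plays and over $\tau$. By Lemma 1, the signed measures average to the reference learner's law, which has density $M_m$. Since $\hat A_\tau$ has mean $A_\tau$ given the path, $\mathbb E\varepsilon$ is bounded by (11). The total distance is $O(m^{3/2}e^{-\lambda/2}+(3/4)^\lambda)$, which is at most $(nsT)^{-3}$ for large $c_0$. ∎

## Appendix C. Proof of Theorem 1

If (3) fails even for $m=1$, then $\sqrt T\le RT\le800\lambda\Lambda$. Sending all losses and running exponential weights then costs $\tilde O(sn)$ bits. Otherwise, run Mimic with
$$m=\max\Big\{1,\ \big\lfloor\min\{\sqrt{T/n},\ (400\lambda\eta)^{-2/3}\}\big\rfloor\Big\}.$$

**The search.** For large $c_0$, answers are accurate to within $\gamma/4$. Suppose a node contains an expert $i$ with $|v_k^*(i)|\ge\gamma$. Whatever the other signs are, one of the two signs of $i$ makes the sum at least $\gamma$ in magnitude. So the node fails with probability at most $2^{-\lambda}$, and the refresh is invalid with probability at most $2n2^{-\lambda}$.

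A node with leaf set $V$ passes only if one of its exact sums has magnitude at least $\gamma/2$. By Chebyshev's inequality, this has probability at most $4\lambda\gamma^{-2}\sum_{i\in V}v_k^*(i)^2$. Each expert lies in $O(\lambda)$ nodes, and the number of tested nodes is at most one plus twice the number of passing nodes. So the search and the refreshes use
$$O\big(\lambda+\lambda^3\gamma^{-2}\|v_k^*\|_2^2\big)$$
queries in expectation, given $v_k^*$. They never use more than $O(n\lambda)$.

**Coupling.** Define an *ideal run* in which plays are drawn from (4), the same search is used, and any expert with $|v_k^*(i)|\ge\gamma$ that the search misses is refreshed for free. Proposition 1 applies to this run. By Proposition 2, we can couple it with Mimic block by block. Their plays, losses and searches then differ with probability at most
$$T\big((nsT)^{-3}+2n2^{-\lambda}\big)\le\frac1{2T}.$$

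**Regret.** The ideal run has expected regret at most $RT/2+16\Lambda/R\le0.66RT$. Failure of the coupling adds at most $1$, and rounding the losses adds at most $1$. Under Assumption 1, the total is at most $RT$.

**Communication.** The trials use at most $2\lambda$ queries per block. Failure of the coupling adds $O(n\lambda)$ queries in expectation. Since $\gamma^{-2}=O(\lambda^4m)$, Proposition 1 bounds the expected number of queries by $O(\lambda T/m+\lambda^9nm)$. Each query costs $O(s\lambda)$ bits. Finally, our choice of $m$ gives
$$nm\le n+\sqrt{nT},\qquad T/m=\tilde O\big(n+\sqrt{nT}+(T/R^2)^{1/3}\big).\qquad∎$$

## Appendix D. Proof of the Lower Bound (Theorem 2)

Fix a protocol with expected regret at most $RT$ and expected communication at most $B$. Parts 1 and 2 use the same adversary.

**The adversary.** Label $2d\le n$ experts by pairs $(i,\sigma)\in[d]\times\{\pm1\}$. Any further experts are copies of $(1,+1)$. All losses are zero outside $K$ disjoint *bursts* of $h$ consecutive days. Each burst has a placement, which may be random, and a uniform vector $\xi_k\in\{\pm1\}^d$. All placements and vectors are independent.

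For day $r$ of burst $k$, let $\mathcal F_{k,r}$ be generated by the first $k$ placements, by $\xi_1,\dots,\xi_{k-1}$, and by all earlier plays. Set
$$\mu_{k,r}=\mathbb E[\xi_k\mid\mathcal F_{k,r}],\qquad e_{k,r}=\xi_k-\mu_{k,r}.$$
On that day, expert $(i,\sigma)$ has total loss $\frac12+a\sigma e_{k,r}(i)$, where $a\le1/4$. The conditional expectations are defined by induction over the days. The adversary can compute them because it knows the protocol.

Let $P_k$ denote the plays during burst $k$, and put
$$J_k=\mathsf I(\xi_k;P_k\mid\mathcal F_{k,1}),\qquad J=\sum_kJ_k .$$

**Lemma 2.** *If $J\le\min\{dK/8,\ h/200\}$, then $\mathbb E[\mathrm{Reg}]>ah\sqrt K/10$.*

*Proof.* Subtract $1/2$ from the losses on burst days and divide by $a$.

*The coordinator.* Let $I=(i,\sigma)$ be the play on day $r$ of burst $k$. Given $\mathcal F_{k,r}$ and $I$, its expected loss is $\sigma\big(\mathbb E[\xi_k(i)\mid\mathcal F_{k,r},I]-\mu_{k,r}(i)\big)$. By Pinsker's and Jensen's inequalities, the mean of this quantity is at least $-\sqrt{2\,\mathsf I(\xi_k;I\mid\mathcal F_{k,r})}$. By the chain rule, these information terms sum to $J$. By Cauchy–Schwarz, the coordinator's expected total loss is at least
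$$-\sqrt{2KhJ}\ge-0.1\,h\sqrt K. \tag{12}$$

*The best expert.* Let $X_k=\xi_1+\dots+\xi_k$ and $\theta=K^{-1/2}$. The best expert's total loss is
$$-\max_i\Big|\sum_{k,r}e_{k,r}(i)\Big|\ \le\ -\frac1d\sum_i\sum_{k,r}\sin\big(\theta X_K(i)\big)\,e_{k,r}(i).$$
Fix $i,k,r$ and drop the index $i$. The vectors after $\xi_k$ are independent of $(\mathcal F_{k,r},\xi_k)$. Therefore
$$\mathbb E\big[\sin(\theta X_K)\mid\mathcal F_{k,r},\xi_k\big]=(\cos\theta)^{K-k+1}\sin(\theta X_{k-1})+\beta\,\xi_k,$$
where $\beta=(\cos\theta)^{K-k}\cos(\theta X_{k-1})\sin\theta$.

Both the first term and $\beta$ are $\mathcal F_{k,r}$-measurable. Moreover, $|\beta|\le\sin\theta$ and $\mathbb E\beta=(\cos\theta)^{K-1}\sin\theta\ge\frac12\sin\theta$. It follows that
$$\mathbb E\big[\sin(\theta X_K)\,e_{k,r}\big]=\mathbb E\big[\beta(1-\mu_{k,r}^2)\big]\ge\sin\theta\,\big(\tfrac12-\mathbb E\mu_{k,r}^2\big).$$
The coordinates of $\xi_k$ are independent, and $\xi_k$ is independent of $\mathcal F_{k,1}$. By Pinsker's inequality,
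$$\sum_i\mathbb E\mu_{k,r}(i)^2\le2\sum_i\mathsf I(\xi_k(i);\mathcal F_{k,r})\le2\,\mathsf I(\xi_k;\mathcal F_{k,r})\le2J_k .$$
Using $\sin\theta\ge\theta\sin1$, the best expert's expected loss is at most
$$-hK\sin\theta\,\Big(\frac12-\frac{2J}{dK}\Big)\le-0.21\,h\sqrt K. \tag{13}$$
Subtracting (13) from (12) proves the lemma. ∎

Let $\mathcal H_k$ be generated by all of the protocol's coins, the placement of burst $k$, and everything the adversary drew for earlier bursts. It contains $\mathcal F_{k,1}$ and is independent of $\xi_k$. Hence
$$J_k\le\mathsf I(\xi_k;P_k\mid\mathcal H_k). \tag{14}$$

**Part 1.** Use consecutive bursts, with
$$d=\lfloor n/2\rfloor,\quad a=\frac1{128\,s\log_2(2s)},\quad K=\Big\lfloor\min\Big\{\sqrt{\tfrac T{50d}},\ \big(\tfrac a{20R}\big)^2\Big\}\Big\rfloor,\quad h=\lfloor T/K\rfloor .$$
The hypotheses give $K\ge1$ when $c$ is small. We have $h\ge T/(2K)\ge25dK$ and $ah\sqrt K/10\ge RT$. So Lemma 2 forces $J>dK/8$.

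We split the losses so that every server has to supply this information. Arrange the servers in a binary tree of depth at most $\log_2s$. For each burst, coordinate $i$ and edge, draw an independent mask uniformly from $[-\frac1{8s},\frac1{8s}]$. The *share* $y_j(i)$ of server $j$ is the mask on the edge above it minus the masks on the edges to its children. The root uses $a\xi_k(i)$ in place of the edge above.

Server $j$ receives the local loss
$$\frac1{2s}+\sigma\big(y_j(i)-a\,\mu_{k,r}(i)\,\mathbf 1[j\text{ is the root}]\big)$$
for expert $(i,\sigma)$. These numbers lie in $[0,1/s]$ and have the required sum.

Fix $j$, and let $y_{-j}$ be the shares of the other servers. Change $\xi_k(i)$ from $-1$ to $1$, and add $2a$ to each mask on the path from the root to $j$. This leaves $y_{-j}(i)$ unchanged. So the two conditional laws of $y_{-j}(i)$ are within total variation distance $8as\log_2s\le1/16$.

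The information that an observation carries about a uniform bit is at most the total variation distance between its two conditional laws. Since the coordinates are independent, $\mathsf I(\xi_k;y_{-j}\mid\mathcal H_k)\le d/16$.

Let $\Pi_{j,k}$ be the bits that server $j$ sends during burst $k$. Together with $\mathcal H_k$ and $y_{-j}$, they determine $P_k$ day by day, because $\mu_{k,r}$ is a function of $\mathcal H_k$ and earlier plays. Given $\mathcal H_k$ and $y_{-j}$, the possible values of $\Pi_{j,k}$ are prefix-free, so its conditional entropy is at most its expected length. By (14),
$$J_k\le d/16+\mathbb E|\Pi_{j,k}| .$$
Summing over $k$ and averaging over $j$ gives $J\le dK/16+B/s$. Therefore $B>sdK/16$, which is the claimed bound.

**Part 2.** Take
$$d=1,\quad a=\tfrac14,\quad K=\lceil(2RT)^{2/3}\rceil,\quad h=25K,\quad N=16\Big\lfloor\frac T{16Kh}\Big\rfloor .$$
For small $c$, the hypothesis $R\le cT^{-1/4}$ gives $T\ge16Kh$, so $N\ge T/(2Kh)$. Since $ah\sqrt K/10\ge RT$ and $h/200=K/8$, Lemma 2 forces $J>K/8$.

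Divide the first $KNh$ days into $K$ epochs, each made of $N$ slots of $h$ days. Place burst $k$ in a uniformly random slot of epoch $k$, and give all of its losses to one uniformly random server.

Condition on the protocol's coins and on the history before epoch $k$. Consider the *quiet run*, in which this epoch has only zero losses. The real run agrees with the quiet run until the chosen server is polled in the chosen slot. So $\mathcal H_k$ determines whether such a poll occurs. If it does not, then $\mathcal H_k$ determines $P_k$. By (14), $J_k$ is at most the probability of such a poll.

Let $Z_k$ count the (server, slot) pairs polled in the first $15N/16$ slots of the quiet run. Then
$$J_k\le\frac1{16}+\frac{\mathbb EZ_k}{sN}.$$
With probability $1/16$, independently of $Z_k$, the burst falls in the last $N/16$ slots. In that case all $Z_k$ polls also occur in the real run. Hence $\sum_k\mathbb EZ_k\le16B$, and
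$$\frac K8<J\le\frac K{16}+\frac{16B}{sN}.$$
This gives $B>sNK/256\ge sT/(512h)=\Omega\big(s(T/R^2)^{1/3}\big)$.

**Part 3.** Deciding with error at most $1/3$ whether two sets $U,V\subseteq[n]$ intersect takes $\Omega(n)$ bits of two-party communication, even with shared randomness [15].

On every day, give server 1 the losses $\frac12\mathbf 1[i\notin U]$ and server 2 the losses $\frac12\mathbf 1[i\notin V]$. The other servers get zero. If the sets intersect, the best expert has loss zero, and every expert outside $U\cap V$ has loss at least $1/2$ per day. So the play on a uniformly random day lies in $U\cap V$ with probability at least $1-2R\ge4/5$.

The two parties can simulate the coordinator by exchanging the two servers' messages, and can check this play with two more bits. Stopping after $10B$ bits adds at most $1/10$ to the error. Hence $B=\Omega(n)$. ∎

**Proof of Remark 1.** Give all losses to one server. Use consecutive bursts with $d=\lfloor n/2\rfloor$, $a=1/4$, $K=\lfloor(80R)^{-2}\rfloor$ and $h=\lfloor T/K\rfloor$. Add to $\mathcal F_{k,r}$ the distributions announced up to and including that day, and add the announcements of burst $k$ to $P_k$.

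Given $\mathcal F_{k,r}$, the play is now independent of $\xi_k$. So the coordinator's expected centered loss is zero, and the condition $J\le h/200$ is not needed. The proof of (13) is unchanged and forces $J>dK/8$. The entropy argument of Part 1, with no masks, gives $J\le B$. Thus $B=\Omega(n/R^2)$. ∎

## Appendix E. Proofs of Corollaries 1 and 2

**Corollary 1.** The label-efficient forecaster of [5] reads the loss vector on at most $N$ random days in expectation. Against an adaptive adversary, its regret is $O\big(T\sqrt{\log(n/\rho)/N}\big)$ with probability at least $1-\rho$. Take $\rho=R/4$ and $N=\tilde O(1/R^2)$. If this $N$ exceeds $T$, read every day and run exponential weights instead. This gives $B^*=\tilde O(sn/R^2)$. Theorem 1 gives the other upper bound.

For the lower bound, suppose first that $T<25n$ or $R>c/(s\log_2(2s))$. Then the claimed expression is $O(n)$, and Theorem 2(3) applies.

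Otherwise, Theorem 2(1) gives $B^*=\Omega(\min\{n/R^2,\sqrt{nT}\})$, and $n\le\sqrt{nT}$. If $R\le cT^{-1/4}$, Theorem 2(2) supplies the term $(T/R^2)^{1/3}$. If $R>cT^{-1/4}$, that term is $O(\sqrt T)$ and is dominated by $\sqrt{nT}$. ∎

**Corollary 2.** Here $(T/R^2)^{1/3}=\tilde\Theta(T^{2/3})$, so Theorem 1 gives the upper bound. For large $T$, the hypotheses of Theorem 2(1) and 2(2) both hold. Since $s\le(nT)^{1/4}$, we have $nT/s\ge s\sqrt{nT}$. So part 1 gives $s\sqrt{nT}$ and part 2 gives $sT^{2/3}$, each up to logarithmic factors. ∎
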